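\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\X}{\bm{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Communication Cost of False Discovery Rate Control\\ with Fewer Observations than Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

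\begin{document}
\maketitle

\begin{abstract}
Knockoff aggregation (Su, Qian and Liu, 2015) controls the false discovery rate (FDR) in a meta-analysis of $m$ linear models with $p$ features. It uses one message of about $p$ bits per model, and its guarantee holds for general designs and all signals, provided that each model has $n\ge p$ observations. We determine how far this last condition can be relaxed. For $n<p$, we prove that every one-shot protocol with such a guarantee needs order $(p-n)^2/m^2$ bits per model, up to an additive $p-n$, before its power on Gaussian designs can exceed an explicit plateau. This holds even if the models share one signal, and however strong that signal is. The plateau is attained with $p$ bits, and a sketching protocol matches the number of bits. Thus, when the plateau is below one and the models are many, $O(p)$ bits per model give nearly full power against a strong common signal if and only if $p-n=O(m\sqrt p)$. The extra bits pay for the guarantee alone, since $O(p)$ bits already recover the support. The main tool is a sharp multiparty lower bound for deciding whether random subspaces share a line.
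\end{abstract}

\section{Introduction}

A consortium that searches many features for associations usually cannot pool its raw data. Each member reports a short summary, and a center turns the summaries into a list of discoveries. The usual requirement on the list is a bound on its false discovery rate (FDR) \cite{BH}. Such a bound is most useful when it does not rest on properties of the members' designs, because the center never sees them.

Su, Qian and Liu \cite{SQL} showed that this kind of guarantee can be cheap. Their knockoff aggregation runs the filter of Barber and Cand\`es \cite{BC} in each group and transmits about one number per feature. It assumes neither sparsity nor a distribution for the designs. It does require every group to have at least as many observations as features, and the removal of this requirement is the first problem raised in their discussion. Other methods cover smaller groups by assuming sparsity \cite{battey,liu} or a known law for the covariates \cite{modelX,ghost}, or they take valid local $p$-values as given \cite{PX,DH}.

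Suppose, then, that each group is too small, while the consortium as a whole has plenty of data. If the groups share a signal, pooling would solve the problem, and averaging local estimates still works well on benign designs. However, the center must now rule out that all the designs are nearly blind to one and the same direction. No group can check this alone. We find the cost of this check, and the power that remains available without it.

\subsection{Problem Setup and Contributions}

As in \cite{SQL}, group $i\in\{1,\ldots,m\}$ observes $\X^i\in\R^{n\times p}$ and
\[
\y^i=\X^i\bb^i+\z^i,\qquad \z^i\sim\mathcal N(\bm 0,\sigma_i^2\bm I),
\]
with independent errors. Feature $j$ is null if $\beta^i_j=0$ for all $i$. In a \emph{protocol}, each group computes one binary string $M^i$ from its data, private coins and a public random seed. The center computes $\Sh\subset[p]=\{1,\ldots,p\}$ from the strings and the seed. All maps are measurable and otherwise arbitrary. The FDR is the expected value of the number of nulls in $\Sh$ divided by $\max\{|\Sh|,1\}$. We fix a level $0<q\le 1/2$.

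\begin{definition}
A protocol is \emph{valid} if its FDR is at most $q$ for all fixed designs, all noise levels, and all signals with $\bb^1=\cdots=\bb^m$. It is \emph{strongly valid} if this also holds when the signals differ.
\end{definition}

Strong validity is the type of guarantee given in \cite{SQL}. We measure power and communication only at the \emph{Gaussian instance}: the designs have i.i.d.\ $\mathcal N(0,1/n)$ entries, $\sigma_i=1$, and all $\bb^i$ equal a fixed $\bb$. Write $S$ for the support of $\bb$, $k=|S|\ge1$, and $\mu=\min_{j\in S}|\beta_j|$. The \emph{power} is $\E|\Sh\cap S|/k$. The \emph{cost} $b$ is the expected length of $M^i$, averaged over $i$. Throughout, $n<p$ and
\begin{equation}\label{eq:plateau}
d=p-n,\qquad
\theta=\begin{cases}k/d,&k\ge d,\\ n/(p-k),&k<d,\end{cases}
\qquad \pi^\star=\min\{1,\,q(1+\theta)\}.
\end{equation}
We call $\pi^\star$ the \emph{plateau}. It equals one exactly when $d\le qk/(1-q)$.

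Our main result, Theorem~\ref{thm:lower}, shows that every valid protocol obeys
\[
\text{power}\le\pi^\star+\frac Cq\left(\frac{m^2(b+d)}{d^2}\right)^{1/6}
\]
for every $\bb$, with an absolute constant $C$. Both the plateau and the scale $d^2/m^2$ are sharp for strong signals. A single message of $p$ bits reaches the plateau when $k<n$ (Proposition~\ref{prop:plateau}), and a valid protocol of cost $O(p+d^2/m^2)$ has nearly full power when $n\asymp p$ and $m$ is large (Theorem~\ref{thm:upper}). At the budget of knockoff aggregation, the condition $n\ge p$ can therefore be relaxed to
\[
n\ge p-\frac{qk}{1-q}\qquad\text{or}\qquad n\ge p-O(m\sqrt p),
\]
and essentially no further. For strongly valid protocols only the first relaxation is possible, whatever the budget.

The lower bound in \cite{SQL}, like those in \cite{duchi,garg,braverman}, measures the cost of learning the signal. These bounds do not exceed order $p$ bits per group, and they apply equally to procedures with no error guarantee. Ours can be as large as $p^2$ per group, at an instance where $O(p)$ bits find the support. To our knowledge, it is the first lower bound that separates the communication needed for FDR control from that needed for recovery. A gap between estimation and honest inference is familiar in sparse regression without communication constraints (see e.g.\ \cite{nickl}).

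The proof rests on Theorem~\ref{thm:line}, a lower bound for deciding whether $m$ random subspaces share a line. The closest results that we know are the following. Dagan, Kur and Shamir \cite{DKS} prove a quadratic bound for \emph{finding} a vector close to two random subspaces of about half the ambient dimension, in the stronger one-way model. Li and Woodruff \cite{LW} show that \emph{linear} sketches approximating the operator norm of a $p\times p$ matrix within a factor $a$ need dimension $p^2/a^4$; this is our rate when $a=\sqrt m$ and $d\asymp p$. A similar dependence on $m\sqrt b$ occurs in testing a Gaussian mean with public randomness \cite{ACT,SVZ}. Theorem~\ref{thm:line} treats the decision problem for subspaces with arbitrary messages, any number of parties and any ambient dimension. Its analytic part builds on Klartag and Regev \cite{KR}, whose two-party vector-in-subspace problem was recently revisited in \cite{wang}.

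\section{Preliminaries}

This section collects the facts about the sphere that we use. Logarithms and entropies are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

Let $D\ge3$, and let $\omega$ be the uniform law on the unit sphere of $\R^D$. The Radon transform $\cR f(\bm u)$ is the average of $f$ over the unit sphere of $\bm u^\perp$. It is self-adjoint on $L^2(\omega)$ and annihilates spherical harmonics of odd degree. On those of degree $2\ell$ it acts as multiplication by
\begin{equation}\label{eq:eigen}
\lambda_\ell=(-1)^\ell\prod_{j=1}^{\ell}\frac{2j-1}{D+2j-3}
\end{equation}
(see e.g.\ \cite{groemer}). Hence $|\lambda_\ell|$ is decreasing, and $|\lambda_\ell|\le(\ell/(D-1))^\ell$ by the inequality of arithmetic and geometric means. Beckner's hypercontractive inequality \cite{beckner} gives, for a spherical harmonic $Y$ of degree $2\ell$ and $s\ge2$,
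\begin{equation}\label{eq:beckner}
\|Y\|_{L^s(\omega)}\le(s-1)^{\ell}\,\|Y\|_{L^2(\omega)}.
\end{equation}

Next, let $2\le d<D$. A \emph{uniform flag} $(\bm v,E)$ consists of a uniformly random $d$-dimensional subspace $E\subset\R^D$ and a uniformly random unit vector $\bm v\in E$. Equivalently, $\bm v\sim\omega$ and $E$ is uniform among the subspaces containing $\bm v$. This is the only rotation invariant law on such pairs. A \emph{density}, on the sphere or on subspaces, is a nonnegative Borel function with mean one under the uniform law. For a density $h$ on subspaces, set
\[
\cT h(\bm w)=\E[h(E)\mid \bm v=\bm w].
\]

\section{Detecting a Common Line}

Consider $m$ parties holding $d$-dimensional subspaces $E^1,\ldots,E^m$ of $\R^D$, where $2\le d<D$ are arbitrary. Under $\P_0$, the subspaces are independent and uniform. Under $\P_1$, we draw $\bm v\sim\omega$, and then draw the subspaces independently and uniformly among those containing $\bm v$. Party $i$ passes $E^i$ through its own Markov kernel, independently of the others, and obtains a message $M^i$ in a countable set. Each single message has the same law under $\P_0$ and $\P_1$. Let $\bar H=m^{-1}\sum_iH(M^i)$ be the average entropy.

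\begin{theorem}\label{thm:line}
The total variation distance between the laws of $(M^1,\ldots,M^m)$ under $\P_0$ and $\P_1$ is at most
\[
C\left(\frac{m^2(\bar H+d)}{d^2}\right)^{1/4}.
\]
\end{theorem}

The proof uses two lemmas, which are proved in the Appendix. The first says that about $d$ bits of message buy one bit of information about $\bm v$.

\begin{lemma}\label{lm:info}
Under $\P_1$, we have $I(\bm v;M^i)\le H(M^i)/d$.
\end{lemma}

This is not enough by itself, because in the range of interest the messages may carry order $d/m$ bits about $\bm v$. The second lemma shows that so much information still does not reveal whether $\bm v$ exists.

\begin{lemma}\label{lm:product}
There is an absolute constant $C_0$ such that, for all densities $h_1,\ldots,h_m$ on subspaces with $h_i\le\e^{J_i}$ and $J_i\ge1$,
\[
\left(\int\prod_{i=1}^m\cT h_i\dd\omega\right)^{-1/2}\ge1-C_0\sum_{i=1}^m\sqrt{J_i/d}.
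\]
\end{lemma}

Applying Lemma~\ref{lm:product} to the posterior density of $E^i$ given $M^i$ would give $J_i\approx H(M^i)$, which is too large by a factor of $d$. We instead average over all messages that have about the same likelihood ratio at the true $\bm v$.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\pi_i$ be the law of $M^i$. For $\pi_i(a)>0$, put $f_i(\bm w,a)=\P_1(M^i=a\mid\bm v=\bm w)/\pi_i(a)$. The likelihood ratio of the messages is
\[
Z=\int\prod_{i=1}^m f_i(\bm w,M^i)\dd\omega(\bm w).
\]
Under $\P_1$, define the positive integers $U_i=\max\{1,\lceil\log f_i(\bm v,M^i)\rceil\}$. Let $r_i(u\mid\bm v)=\P_1(U_i=u\mid \bm v)$, and set
\[
J_i=U_i-\log r_i(U_i\mid\bm v)\ge1 .
\]

Condition on $\bm v$ and $\bm U=(U_1,\ldots,U_m)$. The messages remain independent, since they are independent given $\bm v$ and $U_i$ is a function of $(\bm v,M^i)$. The conditional law of $M^i$ is $\pi_i(a)g_i(a)$, where $g_i(a)=f_i(\bm v,a)/r_i(U_i\mid\bm v)$ if $a$ yields the given value of $U_i$, and $g_i(a)=0$ otherwise. In particular, $g_i\le\e^{J_i}$. Therefore
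\[
h_i(E)=\sum_a\P(M^i=a\mid E^i=E)\,g_i(a)
\]
is a density bounded by $\e^{J_i}$, and $\cT h_i(\bm w)=\sum_a\pi_i(a)g_i(a)f_i(\bm w,a)$. It follows that
\[
\E_1[Z\mid\bm v,\bm U]=\int\prod_{i=1}^m\cT h_i\dd\omega .
\]
By the conditional Jensen inequality and Lemma~\ref{lm:product},
\begin{equation}\label{eq:affinity}
\E_0\sqrt Z=\E_1Z^{-1/2}\ge\E_1\big(\E_1[Z\mid\bm v,\bm U]\big)^{-1/2}\ge1-C_0\sum_{i=1}^m\sqrt{\E_1J_i/d}.
\end{equation}

It remains to bound $\E_1J_i=\E_1U_i+H(U_i\mid\bm v)$. Comparison with the law $2^{-u}$ on the positive integers gives $H(U_i)\le\E_1U_i$. The variable $\log f_i(\bm v,M^i)$ has mean $I(\bm v;M^i)$. Its negative part has mean at most $\sup_{x>0}x\log(1/x)<1$. Lemma~\ref{lm:info} thus yields
\[
\E_1J_i\le2\,\E_1U_i\le4+2H(M^i)/d .
\]
By \eqref{eq:affinity} and concavity, $1-\E_0\sqrt Z\le Cm(\bar H+d)^{1/2}/d$. The total variation distance is at most $\{2(1-\E_0\sqrt Z)\}^{1/2}$, which completes the proof.
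\end{proof}

\section{Communication Complexity}

\subsection{Bounding the Power}

We return to the linear models and to the notation \eqref{eq:plateau}. The next theorem bounds the probability of making any discovery, and hence the power. The protocol may be tailored to $\bb$.

\begin{theorem}\label{thm:lower}
For all $m$, all $n<p$ and all $\bb\ne\bm0$, a valid protocol of cost $b$ satisfies, at the Gaussian instance,
\[
\P(\Sh\ne\emptyset)\le(1+\theta)\big(q+C\zeta^{1/6}\big),\qquad\text{where }\ \zeta=\frac{m^2(b+d)}{d^2}.
\]
In particular, its power is at most $\pi^\star+C\zeta^{1/6}/q$. A strongly valid protocol has $\P(\Sh\neq\emptyset)\le\pi^\star$, whatever its cost.
\end{theorem}

The proof of the first assertion uses validity only for $\sigma_i=1$ and for designs whose $mn\times p$ stack has full rank. When $mn\ge p$, the bound therefore persists if the guarantee is demanded only for identifiable models with known noise level.

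\begin{proof}
At the Gaussian instance, define the additive set function
\[
\phi(N)=\E\,\frac{|\Sh\cap N|}{\max\{|\Sh|,1\}},\qquad N\subset[p].
\]
Then $\phi([p])=\P(\Sh\ne\emptyset)$, and $\phi(S^c)\le q$ by validity. Suppose that for some $q'\ge q$,
\begin{equation}\label{eq:dsets}
\phi(N)\le q'\quad\text{whenever }|N|=d.
\end{equation}
If $k\ge d$, averaging over $N\subset S$ gives $\phi(S)\le\theta q'$. If $k<d$, averaging over $N\supset S$ gives $\phi(S)+(1-\theta)\phi(S^c)\le q'$, since $(d-k)/(p-k)=1-\theta$. In both cases $\phi([p])\le(1+\theta)q'$. So it suffices to establish \eqref{eq:dsets}.

Let the protocol be strongly valid and $|N|=d$. The $n$ columns of $\X^i$ outside $N$ are almost surely a basis of $\R^n$. Hence $\X^i\bb=\X^i\bb^i$ for some $\bb^i$ vanishing on $N$, and \eqref{eq:dsets} holds with $q'=q$.

Now let the protocol be only valid. We may assume $\zeta<1$. As $\zeta\ge1/d$, the integer $d'=\lceil d\zeta^{1/6}\rceil$ obeys $2\le d'\le d$. Put $s=d-d'+1$. We claim that
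\begin{equation}\label{eq:ssets}
\phi(N)\le q+C\zeta^{1/6}\quad\text{whenever }|N|=s.
\end{equation}
Averaging \eqref{eq:ssets} over the subsets of a set of size $d$, and using $\phi\le1$ and $1-s/d\le\zeta^{1/6}$, gives \eqref{eq:dsets} with $q'=q+(C+1)\zeta^{1/6}$.

If $\bb_N=\bm0$, then \eqref{eq:ssets} follows from $\phi(S^c)\le q$. Otherwise, set
\[
W=\{\bm x\in\R^p:\bm x_N\in\operatorname{span}(\bb_N)\},\qquad E^i=W\cap\ker\X^i .
\]
The space $W$ has dimension $p-s+1=n+d'$. For Gaussian designs, the $E^i$ are independent uniform $d'$-dimensional subspaces of $W$. Call this experiment $\P_0$. Define $\P_1$ by drawing $(\bm v,E^1,\ldots,E^m)$ in $W$ as in Theorem~\ref{thm:line}, and then drawing the $\X^i$ independently from their $\P_0$-conditional laws given $E^i$. Under $\P_1$, almost surely $\X^i\bm v=\bm0$ for all $i$, and $\bm v_N=c\bb_N$ for some $c\ne0$. Thus $\bb'=\bb-\bm v/c$ vanishes on $N$.

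Fix $0<t<1$, and let $\bm G^i$ be fresh matrices with i.i.d.\ $\mathcal N(0,1/n)$ entries. In both experiments, run the protocol on
\[
\X^i_t=\sqrt{1-t^2}\,\X^i+t\bm G^i,\qquad \y^i=\X_t^i\bb+\z^i .
\]
Under $\P_0$ this is the Gaussian instance. Given the seed, $M^i$ is obtained from $E^i$ by a kernel that is the same in both experiments. A random binary string of expected length $l$ has entropy at most $2l+1$, by comparison with the law that gives mass $2^{-2j-1}$ to each string of length $j$. Apply Theorem~\ref{thm:line} given the seed, and average by concavity. The two laws of $\Sh$ then differ in total variation by at most
\[
C\big(m^2(b+d)/d'^2\big)^{1/4}\le C\zeta^{1/6}.
\]

Finally, work under $\P_1$ and condition on $\bm v$ and all $\X^i,\bm G^i$. Replacing $\bb$ by $\bb'$ shifts the mean of $\y^i$ by $-t\bm G^i\bm v/c$. This changes the law of the data in total variation by at most
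\[
\min\Big\{1,\ \frac t{|c|}\Big(\sum_i\|\bm G^i\bm v\|^2\Big)^{1/2}\Big\},
\]
whose expectation tends to zero with $t$. After the replacement, the groups share the signal $\bb'$, their stacked design has full rank almost surely, and every feature in $N$ is null. Validity bounds the expected fraction of $\Sh$ lying in $N$ by $q$. Letting $t\to0$ proves \eqref{eq:ssets}.
\end{proof}

\subsection{Certifying the Designs}

We now match the lower bound. The center averages rescaled minimum-norm least-squares estimates. It bounds their bias with a two-sided Gaussian sketch, a standard device for operator norms (see e.g.\ \cite{AN,LW}).

Messages are compressed by unbiased rounding, as in \cite{qsgd}. For $\bm x\in\R^\ell$, let the \emph{mesh} $u=2^j/\ell$ be given by the least integer $j\ge0$ with $u\ge\|\bm x\|/\sqrt\ell$. Obtain $Q(\bm x)$ by rounding each coordinate, independently and without bias, to a neighboring multiple of $u$. Each error has range at most $u$ and variance at most $u^2/4$, and
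\begin{equation}\label{eq:mesh}
\|\bm x\|^2\le\ell u^2\le4\|\bm x\|^2+1 .
\end{equation}
The integer vector $Q(\bm x)/u$ has $\ell_1$-norm at most $2\ell$, so it takes at most $2^\ell\binom{3\ell}{\ell}\le16^\ell$ values. With $j$ written in unary, $Q(\bm x)$ and $u$ cost at most $4\ell+2+\log_2(1+\sqrt\ell\|\bm x\|)$ bits. Matrices are rounded as vectors. Below, $+$ denotes the pseudoinverse.

\begin{algorithm}[H]
\caption{Averaging with a certificate}\label{algo:sketch}
\begin{algorithmic}[1]
\REQUIRE Level $q$, $\alpha=q/10$, an integer $r\ge16/\alpha$, and public matrices $\bm G_1,\bm G_2\in\R^{p\times r}$ with i.i.d.\ $\mathcal N(0,1)$ entries.
\STATE Group $i$ computes
\[
\hb^i=\frac pn(\X^i)^+\y^i,\qquad \bm\Delta^i=\frac pn(\X^i)^+\X^i-\bm I,\qquad \bm A^i=\frac1r\bm G_1^\top\bm\Delta^i\bm G_2 .
\]
It sends $Q(\hb^i)$ and $Q(\bm A^i)$, with their meshes $u_i$ and $w_i$.
\STATE The center forms $\hb=m^{-1}\sum_iQ(\hb^i)$, $\widehat{\bm A}=m^{-1}\sum_iQ(\bm A^i)$, and
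\[
\eta=2\|\widehat{\bm A}\|+\frac2m\Big(\frac{\sum_iw_i^2}{\alpha}\Big)^{1/2},\qquad
\tau=\frac3m\Big(\frac{p\sum_iu_i^2}{\alpha^3}\Big)^{1/2},\qquad
\rho=2(\eta\|\hb\|+\tau).
\]
\STATE Output the largest set $R_t=\{j:|\widehat\beta_j|\ge t\}$, $t>0$, with $2\rho^2\le qt^2|R_t|$. Output $\emptyset$ if there is none or if $\eta>1/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{algo:sketch} is valid. Moreover, for all $\delta,\epsilon>0$ there is $K=K(q,\delta,\epsilon)$ with the following property. Suppose that $\delta p\le n\le p-2$, $m\ge K$, $k\mu^2\ge\delta\|\bb\|^2$, and
\[
\frac{Kp^2}{md}\le\|\bb\|^2\le4^p .
\]
With $r=\lceil K\max\{1,d/m\}\rceil$, the power is at least $1-\epsilon$ and the cost is at most $CK^2(p+d^2/m^2)$.
\end{theorem}

The proof is in the Appendix. It also shows that, with probability at least $1-\epsilon$, the set $R_{\mu/2}$ differs from $S$ in at most $\epsilon k$ features. That set does not use the sketches and costs $O(p)$ bits per group. The term $d^2/m^2$ is thus spent entirely on validity.

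\begin{corollary}\label{cor:threshold}
Fix $q$ and $\delta$, and let $p,m\to\infty$ with $\delta p\le n\le p-2$, $k\mu^2\ge\delta\|\bb\|^2$ and $p^2/(md)\ll\|\bb\|^2\le4^p$. Fix a target $\gamma$ with $\limsup\pi^\star<\gamma<1$. Let $b^\star$ be the infimum of the costs of valid protocols with power at least $\gamma$. Then
\[
b^\star=O(p)\quad\Longleftrightarrow\quad p-n=O(m\sqrt p).
\]
If $p-n\gg m\sqrt p$, then $b^\star\asymp(p-n)^2/m^2$.
\end{corollary}

\begin{proof}
For large $p$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give $c_1d^2/m^2-d\le b^\star\le c_2(p+d^2/m^2)$, with $c_1,c_2>0$ independent of $p$. Both statements follow, as $d\le p$.
\end{proof}

As an illustration, take the signal used in \cite{SQL}, in which half of the coefficients equal $\sqrt{(\log p)/m}$ and the rest vanish. Let $q=0.2$ and $n=3p/4$, so that $\pi^\star=0.6$. For $1\ll m\ll\sqrt p$, any fixed power between $0.6$ and $1$ costs $\Theta(p^2/m)$ bits in total. The total falls as groups are added, and it meets the $O(mp)$ budget of knockoff aggregation when $m\asymp\sqrt p$.

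\subsection{Reaching the Plateau}

Last, we show that the constant $\pi^\star$ cannot be lowered, for valid or for strongly valid protocols.

\begin{proposition}\label{prop:plateau}
Let $1\le k<n<p$ and $\epsilon>0$. There is a strongly valid protocol, in which the first group sends $p$ bits and the others send nothing, whose power is at least $\pi^\star-\epsilon$ for every $\bb$ with $k$ nonzero entries and $\mu\ge\mu_0$. Here $\mu_0$ is finite. If $\min\{k,n-k\}\ge\delta p$, it can be taken to depend only on $q,\delta,\epsilon$.
\end{proposition}

No single coefficient is identifiable from one Gaussian design with $n<p$. Yet a signal that fits the data equally well can have at most about $d$ zeros, unless it keeps nearly all of $S$. When $k\ge d$, it therefore pays to report the estimated support together with $d$ further features. The false discovery proportion is then at most about $d/(k+d)$ under every explanation of the data. The protocol, given in the Appendix, protects against all plausible null sets at once, in the spirit of \cite{GW,GS}. It randomizes to use the full FDR budget, as optimal FDR rules do in other models \cite{NW}.

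\section{Discussion}

We have located the limit of one-shot FDR control for general designs. When the signals may differ across groups, the best power against strong signals with $k<n$ is exactly $\pi^\star$, and neither more groups nor more bits raise it. When the signal is common, the plateau can be passed, at a cost of order $(p-n)^2/m^2$ bits per group whenever this quantity dominates $p$.

Several questions remain. The lower bound holds for all parameters, but the protocols have restrictions. Algorithm~\ref{algo:sketch} uses a public seed, and we analyze its power only for isotropic designs with $n\asymp p$ and $m$ large. We do not claim that its condition on $\|\bb\|$ is optimal. The protocol of Proposition~\ref{prop:plateau} takes exponential time and needs a signal that one group can see. It would be interesting to know the cost without a seed, and whether the plateau is lower for weak signals or for efficient procedures. Finally, Theorem~\ref{thm:line} uses the fact that messages are sent simultaneously, and we leave open the trade-off between rounds and bits.

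\clearpage
\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:info}]
Draw $\bm v_1,\ldots,\bm v_d$ independently from $\omega$, let $E$ be their span, and generate $M$ from $E$ by the kernel of party $i$. Each pair $(\bm v_j,E)$ has a rotation invariant law, so it is a uniform flag. Since the $\bm v_j$ are independent,
\[
d\,I(\bm v;M^i)=\sum_{j=1}^dI(\bm v_j;M)\le I(\bm v_1,\ldots,\bm v_d;M)\le H(M)=H(M^i).\qedhere
\]
\end{proof}

Lemma~\ref{lm:product} needs two preparatory estimates. They follow the plan of Klartag and Regev \cite{KR}: treat one hyperplane by hypercontractivity, then descend through a chain of hyperplanes. Their Theorem~5.2 is \eqref{eq:bilinear} below, up to constants, in the range $LJ\le cD$. We need all $L$ and $J$, because the integral in Lemma~\ref{lm:product} is sensitive to large deviations.

\begin{lemma}\label{lm:hyperplane}
Let $D\ge3$ and $L,J\ge1$. Let $f\le\e^L$ and $g\le\e^J$ be densities on the unit sphere of $\R^D$. Then
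\begin{equation}\label{eq:bilinear}
\left|\int g\,\cR f\dd\omega-1\right|\le\exp\left(\frac{40LJ}{D-1}\right)-1 .
\end{equation}
Moreover, for $2\le s\le(D-1)/(80L)$,
\begin{equation}\label{eq:moment}
\int(\cR f)^s\dd\omega\le\exp\left(\frac{Cs^2L^2}{(D-1)^2}\right).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:bilinear}, we may assume $L\le J$ by self-adjointness. Put $x=J/(D-1)$. The integral lies in $[0,\e^L]$, which settles the case $x\ge1/16$. Assume $x<1/16$.

Let $f_\ell,g_\ell$ be the components of degree $2\ell$, and take norms in $L^2(\omega)$. We always have $\|f_\ell\|\le\|f\|\le\e^{L/2}$. For $s\ge2$, the norm of $f$ in $L^{s/(s-1)}$ is at most $\e^{L/s}$. H\"older's inequality and \eqref{eq:beckner} then give $\|f_\ell\|^2=\int ff_\ell\dd\omega\le\e^{L/s}s^\ell\|f_\ell\|$. With $s=2L/\ell$ we obtain
\[
\|f_\ell\|\le(4L/\ell)^\ell\qquad(1\le\ell\le L).
\]
The same bounds hold for $g$ with $J$ in place of $L$.

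The left side of \eqref{eq:bilinear} is at most $\sum_{\ell\ge1}|\lambda_\ell|\|f_\ell\|\|g_\ell\|$. We split this sum into three ranges and use \eqref{eq:eigen}. A term with $\ell\le L$ is at most $(16Lx/\ell)^\ell$, so these terms sum to at most $\e^{16Lx}-1$. A term with $L<\ell\le J$ is at most $\e^{L/2}(4x)^\ell\le(8x)^\ell$, so these sum to at most $16x$. With $\ell_0=\lfloor J\rfloor+1\le2J$, the Cauchy--Schwarz inequality bounds the rest by
\[
|\lambda_{\ell_0}|\|f\|\|g\|\le(2x)^{\ell_0}\e^{J}\le(2\e x)^{\ell_0}\le6x .
\]
The total is at most $\e^{16Lx}-1+22x\le\e^{40Lx}-1$, which proves \eqref{eq:bilinear}.

For \eqref{eq:moment}, view $Y=\cR f$ as a random variable under $\omega$, with mean one. Set $a=40L/(D-1)$ and $T=\log(1+|Y-1|)$. Fix $t\ge1$. Suppose that one of the two events $\{\pm(Y-1)>\e^{at}-1\}$ has probability $\e^{-J'}>0$. Taking $g$ to be its normalized indicator in \eqref{eq:bilinear} gives $t<\max\{1,J'\}$, so $J'>t$. Hence $\P(T>at)\le2\e^{1-t}$ for all $t\ge0$, and $\E[T^2\e^{T/(2a)}]\le Ca^2$. By Taylor's theorem and $|Y-1|\le T\e^T$,
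\[
Y^s\le1+s(Y-1)+\frac{s^2}2(Y-1)^2\max\{1,Y\}^{s-2}\le1+s(Y-1)+\frac{s^2}2T^2\e^{sT}.
\]
As $s\le1/(2a)$, we conclude that $\E Y^s\le1+Cs^2a^2$.
\end{proof}

\begin{lemma}\label{lm:flag}
Let $L,J\ge1$. If $\nu\le\e^L$ is a density on the sphere and $h\le\e^J$ is a density on $d$-dimensional subspaces, then, for an absolute constant $C_0$,
\[
\int\nu\,\cT h\dd\omega\le\exp\big(C_0L\sqrt{J/d}\big).
\]
\end{lemma}

\begin{proof}
The integral is $\E[\nu(\bm v)h(E)]$ for a uniform flag, and it is at most $\min\{\e^L,\e^J\}$. Put $s=\sqrt{Jd}/(160L)$. If $J>d$, the bound $\e^L$ suffices. If $s<2$, then $J\le320L\sqrt{J/d}$ and the bound $\e^J$ suffices. So assume $2\le s\le d/(160L)$.

Let $f=(1+\nu)/2$, and let $\bar f(F)\ge1/2$ be the average of $f$ over the unit sphere of a subspace $F$. Generate $E$ by a chain $\R^D=F_D\supset F_{D-1}\supset\cdots\supset F_d=E$, in which each space is a uniform hyperplane of the one before. On the unit sphere of $F_j$, the function $f/\bar f(F_j)$ is a density bounded by $1+\e^L\le\e^{2L}$. For $j>d$, \eqref{eq:moment} in dimension $j$ therefore gives
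\[
\E[\bar f(F_{j-1})^s\mid F_j]\le\bar f(F_j)^s\exp\big(Cs^2L^2/(j-1)^2\big).
\]
Since $\bar f(F_D)=1$ and $\sum_{j>d}(j-1)^{-2}\le2/d$, we get $\E\bar f(E)^s\le\exp(Cs^2L^2/d)$. By H\"older's inequality,
\[
\frac{1+\E[\nu(\bm v)h(E)]}2=\E[h(E)\bar f(E)]\le\exp\left(\frac Js+\frac{CsL^2}d\right)\le\exp\big(CL\sqrt{J/d}\big).
\]
The inequality $2\e^x-1\le\e^{2x}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:product}]
Let $\kappa_i=C_0\sqrt{J_i/d}$, with $C_0$ from Lemma~\ref{lm:flag}, and let $\kappa=\sum_i\kappa_i$. We may assume $\kappa<1$. Fix $t\ge1$. If the set $\{\cT h_i>\e^{\kappa_it}\}$ has measure $\e^{-L}>0$, then Lemma~\ref{lm:flag}, applied to its normalized indicator, gives $t<\max\{1,L\}$. So this set has measure at most $\e^{-t}$. Thus $\kappa_i^{-1}\log\cT h_i$ is stochastically at most one plus a standard exponential variable. H\"older's inequality with exponents $\kappa/\kappa_i$ yields
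\[
\int\prod_i\cT h_i\dd\omega\le\prod_i\left(\int(\cT h_i)^{\kappa/\kappa_i}\dd\omega\right)^{\kappa_i/\kappa}\le\frac{\e^\kappa}{1-\kappa}\le\frac1{(1-\kappa)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A bar denotes an average over the groups. With $\bm\xi^i=(p/n)(\X^i)^+\z^i$, we have
\begin{equation}\label{eq:decomp}
\hb-\bb=\bar{\bm\Delta}\bb+\bar{\bm\xi}+\bar{\bm e},\qquad\widehat{\bm A}=\bar{\bm A}+\bar{\bm\Xi},
\end{equation}
where $\bm e^i$ and $\bm\Xi^i$ are the rounding errors.

\emph{Validity.} Fix arbitrary designs, noise levels and a common signal. Projecting on a top singular vector shows that $\|\bar{\bm\Delta}\bm G_2\|$ is at least $\|\bar{\bm\Delta}\|$ times a $\chi_r$ variable. The same argument applies to $\bm G_1$, given $\bm G_2$. Chebyshev's inequality gives $\P(\chi_r^2<r/2)\le8/r$. Hence $\|\bar{\bm\Delta}\|\le2\|\bar{\bm A}\|$ with probability at least $1-\alpha$. Let $\bm a,\bm a'$ be top singular vectors of $\bar{\bm A}$. Then $\|\bar{\bm A}\|\le\|\widehat{\bm A}\|+|\bm a^\top\bar{\bm\Xi}\bm a'|$. Given the seed, $\bm a^\top\bar{\bm\Xi}\bm a'$ is centered with variance at most $\sum_iw_i^2/m^2$. Altogether,
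\[
\P(\|\bar{\bm\Delta}\|>\eta)\le2\alpha .
\]

Let $V=\sum_i\E\|\bm\xi^i\|^2$. The stacked vector $\bm g=(\hb^1,\ldots,\hb^m)$ is Gaussian, and the eigenvalues $s_j$ of its covariance sum to $V$. If $V>0$, then whatever the mean of $\bm g$,
\[
\E\,\e^{-\lambda\|\bm g\|^2}\le\prod_j(1+2\lambda s_j)^{-1/2}\le(2\lambda V)^{-1/2}\qquad(\lambda>0).
\]
Taking $\lambda=1/(2tV)$ gives $\P(\|\bm g\|^2\le tV)\le\sqrt{\e t}$. By this bound, \eqref{eq:mesh} and Markov's inequality, each of
\[
V\le\frac{\e p}{\alpha^2}\sum_iu_i^2,\qquad
\|\bar{\bm\xi}\|^2\le\frac V{\alpha m^2},\qquad
\|\bar{\bm e}\|^2\le\frac{p}{4\alpha m^2}\sum_iu_i^2
\]
fails with probability at most $\alpha$. Together they imply $\|\bar{\bm\xi}+\bar{\bm e}\|\le\tau$.

Outside an event of probability $5\alpha=q/2$, \eqref{eq:decomp} now gives $\|\hb-\bb\|\le\eta(\|\hb\|+\|\hb-\bb\|)+\tau$. If $\eta\le1/2$, it follows that $\|\hb-\bb\|\le\rho$. Then every $R_t$ contains at most $\rho^2/t^2$ nulls, so the output has false discovery proportion at most $q/2$. The FDR is thus at most $q$.

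\emph{Power.} Work at the Gaussian instance, and let $C'$ denote constants depending only on $q$ and $\delta$. The matrices $(\X^i)^+\X^i$ are independent uniform projections of rank $n$. Hence $\E\bm\Delta^i=\bm0$, $\|\bm\Delta^i\|_F^2=dp/n$, and $\E\|\bar{\bm\Delta}\|_F^2=dp/(nm)$. For a fixed unit vector $\bm x$, the variable $\bm x^\top\bm\Delta^i\bm x$ is distributed as a $(2p/n)$-Lipschitz function of a uniform point on the sphere. It is therefore subgaussian with variance proxy $C'/p$. A $1/4$-net of size $9^p$ gives $\E\|\bar{\bm\Delta}\|\le C'/\sqrt m$ (see \cite[Chapters 4 and 5]{vershynin}).

For a fixed matrix $\bm B$ and a standard Gaussian matrix $\bm G$ with $r$ columns, $\E\|\bm B\bm G\|\le\|\bm B\|_F+\sqrt r\|\bm B\|$ \cite[Proposition 10.1]{HMT}. Using this twice,
\[
\E\|\bar{\bm A}\|\le\E\|\bar{\bm\Delta}\|+\frac2{\sqrt r}\E\|\bar{\bm\Delta}\|_F\le C'\left(\frac1{\sqrt m}+\sqrt{\frac d{mr}}\right).
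\]
Also $\E\|\bm A^i\|_F^2=dp/n$, so $\E w_i^2\le C'd/r^2$ by \eqref{eq:mesh}. Given the data and the seed, the entries of $\bar{\bm\Xi}$ are independent, centered and subgaussian with variance proxy $\sum_iw_i^2/m^2$. The net argument gives $\E\|\bar{\bm\Xi}\|\le C(r\,\E w_1^2/m)^{1/2}\le C'\sqrt{d/(mr)}$. By the choice of $r$, we obtain $\E\eta\le C'/\sqrt K$.

The mean of an inverse Wishart matrix gives
\begin{equation}\label{eq:second}
\E\|\hb^i\|^2=\frac pn\|\bb\|^2+\frac{p^2}{d-1}.
\end{equation}
The vectors $Q(\hb^i)$ are i.i.d.\ with mean $\bb$. So \eqref{eq:mesh} and \eqref{eq:second} show that
\[
\E\tau^2+\E\|\hb-\bb\|^2\le\frac{C'}m\left(\|\bb\|^2+\frac{p^2}d\right)\le\frac{2C'}K\|\bb\|^2 .
\]
With probability at least $1-C'K^{-1/4}$, the three quantities $\eta$, $\tau/\|\bb\|$ and $\|\hb-\bb\|/\|\bb\|$ are thus at most $K^{-1/4}$. On this event, $\rho\le6K^{-1/4}\|\bb\|$. At $t=\mu/2$, the assumption $\|\bb\|^2\le k\mu^2/\delta$ gives
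\[
|R_t\,\triangle\,S|\le\frac{4k}{\delta\sqrt K},\qquad\frac{\rho^2}{t^2}\le\frac{144k}{\delta\sqrt K}.
\]
For $K$ large, $r\ge16/\alpha$, $\eta\le1/2$, and $R_t$ satisfies the condition in Step~3. The output then contains $R_t$, and the power is at least $1-\epsilon$.

\emph{Cost.} The bit count for $Q$, Jensen's inequality, \eqref{eq:second} and $\|\bb\|\le2^p$ bound the expected length of a message by $C(p+r^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
We use only the first group and drop its superscript. Fix $0<\alpha<q$. Define $A$ and $a_\nu$ by $\P(\chi_n>A)=\alpha/2$ and $\P(\chi_\nu<a_\nu)=\alpha2^{-p-1}$. For $N\subset[p]$, let $\bm P_N$ be the projection onto the orthogonal complement of the columns of $\X$ outside $N$. Let $T$ minimize $\|\bm P_{T^c}\y\|$ among sets of size $k$. Call $N$ \emph{plausible} if
\[
\|\bm P_N\y\|\le\frac A{a_{n-k}}\|\bm P_{T^c}\y\|.
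\]
Since $A\ge a_{n-k}$, the set $T^c$ is plausible. The group chooses weights $w(R)\ge0$ on the sets $R\supset T$ so as to maximize their sum, subject to
\begin{equation}\label{eq:lp}
\sum_Rw(R)\le1,\qquad\sum_Rw(R)\frac{|R\cap N|}{|R|}\le q-\alpha\quad\text{for every plausible }N .
\end{equation}
It sends $R$ with probability $w(R)$, and $\emptyset$ with the remaining probability. The center outputs the set received.

\emph{Validity.} For any design and signal, and any fixed set $T'$ of size $k$, the variable $\|\bm P_{T'^c}\y\|/\sigma$ is noncentral $\chi$ with at least $n-k$ degrees of freedom. By a union bound, $\|\bm P_{T^c}\y\|\ge\sigma a_{n-k}$ and $\|\z\|\le\sigma A$ with probability at least $1-\alpha$. The set $N_0$ of nulls obeys $\|\bm P_{N_0}\y\|\le\|\z\|$, so it is plausible on this event. By \eqref{eq:lp}, the FDR is at most $(q-\alpha)+\alpha=q$, whatever the other groups' signals are.

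\emph{Power.} Put $g=\lfloor\alpha\min\{k,n-k\}\rfloor$. At the Gaussian instance, $\|\bm P_N\X\bb\|$ is distributed as $\|\bb_N\|\chi_{|N|-d}/\sqrt n$ when $|N|>d$. So with probability at least $1-\alpha$,
\[
\|\z\|\le A\quad\text{and}\quad\|\bm P_N\X\bb\|\ge\|\bb_N\|\,a_{g+1}/\sqrt n\ \text{ for all $N$ with }|N|>d+g .
\]
Work on this event. As $\|\bm P_{T^c}\y\|\le\|\bm P_{S^c}\y\|\le A$, a plausible $N$ has $\|\bm P_N\X\bb\|\le A+A^2/a_{n-k}$. Set
\[
\mu_0=\frac{2(A+A^2/a_{n-k})}{a_{g+1}}\sqrt{\frac n{g+1}} .
\]
If $\mu\ge\mu_0$, every plausible $N$ must satisfy
\begin{equation}\label{eq:dichotomy}
|N|\le d+g\qquad\text{or}\qquad|N\cap S|\le g .
\end{equation}
Since $|T^c|=p-k>d+g$, this gives $|T\setminus S|=|S\setminus T|\le g$.

We exhibit weights of total mass $\pi^\star$ for which the second sum in \eqref{eq:lp} is at most $q+2g/k$. If $k\ge d$, put mass $\pi^\star$ on one set $R\supset T$ of size $k+d$. In either case of \eqref{eq:dichotomy} we have $|R\cap N|\le d+2g$, and the claim follows from $\pi^\star d/(k+d)\le q$. If $k<d$, put mass $w_1=q(n-k)/(p-k)$ on $T$ and mass $w_2=qp/(p-k)$ on $[p]$. Then $w_1+w_2=q(1+\theta)=\pi^\star$. In the two cases of \eqref{eq:dichotomy}, the sum is at most
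\[
w_1+w_2\frac{d+g}p\le q+\frac gk\qquad\text{and}\qquad w_1\frac{2g}k+w_2\frac{p-k+g}p\le q+\frac{2g}k,
\]
respectively.

As $g\le\alpha k$, multiplying these weights by $(q-\alpha)/(q+2\alpha)$ makes them feasible in \eqref{eq:lp}. Every $R\supset T$ contains at least $(1-\alpha)k$ elements of $S$. The power is therefore at least
\[
(1-\alpha)^2\,\frac{q-\alpha}{q+2\alpha}\,\pi^\star,
\]
which exceeds $\pi^\star-\epsilon$ for a small enough $\alpha=\alpha(q,\epsilon)$.

Finally, suppose $\min\{k,n-k\}\ge\delta p$. Then $g+1$ and $n-k$ are at least $\alpha\delta p$. The Chernoff bound $\P(\chi^2_\nu\le t\nu)\le(\e t)^{\nu/2}$ shows that $a_{g+1}$ and $a_{n-k}$ are at least $c\sqrt p$, for some $c=c(\alpha,\delta)>0$. Markov's inequality gives $A^2\le2p/\alpha$. Hence $\mu_0$ is bounded in terms of $\alpha$ and $\delta$ alone.
\end{proof}

\end{document}
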